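# Exact rates for penalized splines in functional generalized linear models: the role of the number of knots

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the penalized likelihood estimator of Cardot and Sarda, based on splines of degree $q$ with equispaced knots and a penalty on the $m$th derivative. The predictor is bounded, with an arbitrary injective covariance operator. The coefficient is Hölder of order $p\ge1$, and $m\le p\le q$. We determine the best rate for the squared prediction error of this estimator that is valid in all such models. It is $n^{-\gamma/(\gamma+1)}$, with $\gamma=\max(2p,2m+1)$ if the number of knots is a prescribed function of $n$, and $\gamma=\max(2p+\frac1{q+2},2m+1)$ if it may be chosen freely. When the second exponent is larger, it is attained by drawing the number of knots at random. Examples show that no choice of the two tuning parameters guarantees more, even one made with knowledge of the true model.

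*AMS subject classifications:* 62G08; 62G20; 62J12; 41A15

*Keywords:* Aliasing; Covariance operator; Functional data; Lower bounds; Penalized likelihood; Splines

## 1. Introduction

A common way to regress a scalar on a curve is to expand the functional coefficient in B-splines and to penalize its roughness: see Marx and Eilers [13] and Cardot et al. [4]. Cardot and Sarda [5] analyzed this method in generalized linear models with no condition on the decay of the covariance eigenvalues. For a coefficient of smoothness $p$, they bounded the squared prediction error by $O_P(n^{-2p/(2p+1)})+O(\rho)$, where the smoothing parameter $\rho$ has to be of larger order than $n^{-1/2}$. They asked whether this is optimal, and argued that Stone's rate $n^{-2p/(2p+1)}$ can be reached in special situations.

Faster rates have since been obtained under spectral conditions. Crambes et al. [7] found minimax rates for smoothing splines in the linear model, Cai and Yuan [3] treated reproducing kernel estimators, and Du and Wang [9] treated exponential families. For penalized splines with $k$ knot intervals and a general covariance, Kalogridis and Van Aelst [11] obtained, in the linear model, the bound $k/n+k^{-2p}+\rho$ in the empirical semi-norm. This leads again to Stone's rate. These works do not say how well the estimator of [5] can do when $k$ and $\rho$ are chosen as well as possible.

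We answer this question for $p\ge1$ and penalty orders $m\le p$. The term $k^{-2p}$ is unavoidable for each given $k$, but a single model cannot make it unavoidable for most values of $k$ at once. For a typical $k$, it is replaced by $k^{-2p-1/(q+2)}$, where $q$ is the degree of the splines, and this exponent is exact even for the best $k$. The idea of randomizing the size of a regular grid comes from numerical integration, where it is due to Bakhvalov [2] and was developed by Kritzer et al. [12]. There the gain is essentially half a derivative. Here it is $1/(2q+4)$ of a derivative. To our knowledge, this approximation result and the lower bounds over all tuning parameters are new.

Section 2 describes the model. The rates and the matching examples are stated in Section 3 and discussed in Section 4. The proofs are in Section 5.

## 2. The model and its assumptions

As in [5,16], consider the probability distributions

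$$\exp\{\ell(\eta,y)\}\,\nu(dy),\qquad \ell(\eta,y)=b_1(\eta)y+b_2(\eta),\qquad \eta\in\mathbb R,$$

where $\nu$ is not carried by one point, $b_1$ is of class $C^2$ and $b_1'>0$. Primes on $\ell$ denote derivatives in $\eta$. All moments of these distributions are locally bounded in $\eta$, and the score $\ell'(\eta,Y)$ is centered with positive variance. We assume

(H.1) $\nu$ is carried by an interval $S$, and $\ell''(\eta,y)<0$ on $\mathbb R\times S$.

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2[0,1]$. We observe $n$ independent copies of $(X,Y)$, where $X$ is a centered random element of $L^2[0,1]$. Given $X$, the response $Y$ has the above distribution with $\eta=\langle\alpha,X\rangle$. With $\Gamma$ the covariance operator of $X$, errors are measured by

$$\|u\|_\Gamma^2=\langle\Gamma u,u\rangle=E\langle u,X\rangle^2 .$$

The other hypotheses are also those of [5]:

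(H.2) $\Gamma$ is injective.

(H.3) $\|X\|$ is almost surely bounded by a constant.

(H.4) $\alpha\in C^p$.

Here $C^p$ consists of the functions whose derivative of order $p'=\lceil p\rceil-1$ is Hölder with exponent $p-p'$. Its norm is the sum of this Hölder constant and of the sup norms of the derivatives of orders $0,\dots,p'$. For integer $p$, we also use the Sobolev space $W^p$, with norm $\sum_{i\le p}\|u^{(i)}\|$.

## 3. Rates of convergence and lower bounds

Let $S_{qk}$ be the space of splines of degree $q$ on $[0,1]$ with simple knots $1/k,\dots,(k-1)/k$. The estimator $\hat\alpha_{k,\rho}$ maximizes over $S_{qk}$ the criterion

$$\Lambda_{n,\rho}(\beta)=\frac1n\sum_{i=1}^n\ell(\langle\beta,X_i\rangle,Y_i)-\frac\rho2\|\beta^{(m)}\|^2 .$$

Throughout the paper, $m$ and $q$ are integers and

$$p\ge1,\qquad 0\le m\le p\le q .$$

Define

$$\gamma_0=\max(2p,\,2m+1),\qquad \gamma_1=\max\Big(2p+\frac1{q+2},\,2m+1\Big).$$

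To an exponent $\gamma$ we associate

$$K=\lceil n^{1/(\gamma+1)}\rceil,\qquad \delta=K^{-\gamma/2},\qquad\text{so that}\quad \delta^2\asymp K/n\asymp n^{-\gamma/(\gamma+1)}. \tag{1}$$

**Theorem 3.1.** *Assume* (H.1)–(H.4), *take $\rho=\delta^2$, and consider one of the following cases:*

(a) *$\gamma=2m+1$ and $k=n$;*

(b) *$\gamma=2p$ and $k=K$;*

(c) *$\gamma=2p+\frac1{q+2}\ge 2m+1$, and $k\in\{K+1,\dots,2K\}$ is either drawn uniformly and independently of the data, or chosen to maximize $\sup_{S_{qk}}\Lambda_{n,\rho}$.*

*Then $\hat\alpha_{k,\rho}$ exists and is unique with probability tending to one, and*

$$\|\hat\alpha_{k,\rho}-\alpha\|_\Gamma^2=O_P(n^{-\gamma/(\gamma+1)}).$$

*For integer $p$, cases* (a) *and* (b) *remain true when* (H.4) *is weakened to $\alpha\in W^p$.*

Thus $\gamma_0$ is attained with a prescribed number of knots, and $\gamma_1$ with a selected one. To state the converse, put

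$$R_n(k)=\inf\{\|\beta-\alpha\|_\Gamma^2:\ \beta\text{ maximizes }\Lambda_{n,\rho}\text{ on }S_{qk}\text{ for some }\rho\ge0\},$$

with $\inf\emptyset=\infty$. The infimum is taken for the observed sample, so a lower bound on $\inf_kR_n(k)$ applies to every rule for choosing $(k,\rho)$.

**Theorem 3.2.** *Fix any family satisfying* (H.1) *and any positive sequence $\varepsilon_n\to0$. In each statement below, the model does not depend on $n$ and satisfies* (H.2) *and* (H.3).

(i) *There is a model with $\alpha\in C^p$ such that*

$$\limsup_{n\to\infty}\ \mathbb P\Big(\inf_{k\ge1}R_n(k)\ge\varepsilon_n n^{-\gamma_1/(\gamma_1+1)}\Big)=1 .$$

(ii) *For every deterministic sequence $(k_n)$, there is a model with $\alpha\in C^p$ such that*

$$\limsup_{n\to\infty}\ \mathbb P\Big(R_n(k_n)\ge\varepsilon_n n^{-\gamma_0/(\gamma_0+1)}\Big)=1 .$$

(iii) *For integer $p$, there is a model with $\alpha\in W^p$ for which* (i) *holds with $\gamma_0$ in place of $\gamma_1$.*

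The exponent $\gamma_1$ comes from a property of the spline spaces themselves. Let $d_k(\alpha,\Gamma)=\inf_{s\in S_{qk}}\|\alpha-s\|_\Gamma^2$.

**Theorem 3.3.** *With suprema over $\|\alpha\|_{C^p}\le1$ and over centered predictors with $\|X\|\le1$, we have, as $K\to\infty$,*

$$\min_{k\le K}\ \sup_{\alpha,X}\ d_k(\alpha,\Gamma)\asymp K^{-2p},\qquad \sup_{\alpha,X}\ \min_{k\le K}\ d_k(\alpha,\Gamma)\asymp K^{-2p-1/(q+2)} .$$

## 4. Discussion

### 4.1. How far can the known rate be improved?

For $p\ge1$, the bound of [5, Corollary 3.1] is slower than $n^{-1/2}$. Under the same hypotheses on the model, the exact rates in some typical cases are as follows.

| $(q,p,m)$ | prescribed $k$ | selected $k$ |
|---|---|---|
| $(1,1,0)$ | $n^{-2/3}$ | $n^{-7/10}$ |
| $(2,2,1)$ | $n^{-4/5}$ | $n^{-17/21}$ |
| $(3,2,1)$ | $n^{-4/5}$ | $n^{-21/26}$ |
| $(3,2,2)$ | $n^{-5/6}$ | $n^{-5/6}$ |
| $(3,3,2)$ | $n^{-6/7}$ | $n^{-31/36}$ |

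When $m\le p-\frac12$, Stone's rate is therefore exact for prescribed knots, and a random number of knots beats it by a power of $n$. By Theorem 3.2(iii), this gain is lost under Sobolev smoothness.

The branch $2m+1$ is to be expected from earlier work. It is the rate of [7] with the parameter governing eigenvalue decay formally set to zero.

### 4.2. Can the knots compensate for a penalty of low order?

In ordinary nonparametric regression they can, since a lightly penalized spline with few knots attains the optimal rate [6,10]. Here they cannot. For integer $p$, the choice $m=p$ gives the exponent $2p+1$, whereas $\gamma_1<2p+1$ whenever $m<p$. Moreover, when $m\le p-\frac12$, raising the degree $q$ makes the best guaranteed rate strictly slower.

### 4.3. Why does the degree appear?

Here is an informal outline of the proof. A spline in $S_{qk}$ can imitate a frequency $j>k$, but it then contains the alias $l\equiv j \pmod k$, $|l|\le k/2$, amplified by $|j/l|^{q+1}$. The alias moves with $k$. Since $\Gamma$ has finite trace, averaging over $K$ values of $k$ divides its squared cost by $K$.

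Suppose that we imitate the frequencies of order $K$ only when $|l|>K/M$. Relative to $K^{-2p}$, the aliases cost $M^{2q+2}/K$ and the abandoned frequencies cost $M^{-2}$. These terms balance at $K^{-1/(q+2)}$.

### 4.4. What is not covered?

We do not treat $p<1$ or $m>p$, and the tuning in Theorem 3.1(b) and (c) uses $p$. The lower bounds concern rates valid for every covariance, so they do not exclude faster rates for a particular predictor.

## 5. Proofs

The letters $c,C$ denote positive constants that may change from line to line. Put $r=q+1\ge2$. We use the following known facts.

**(F1)** If $\alpha\in C^p$, or $p$ is an integer and $\alpha\in W^p$, some $s\in S_{qk}$ satisfies $\|s-\alpha\|\le Ck^{-p}$ and $\|s^{(m)}\|\le C$ [15, Chapter 6].

**(F2)** The orthogonal projection $P_k$ onto $S_{q-m,k}$ satisfies $\|v-P_kv\|\le Ck^{-1}\|v'\|$ [15, Chapter 6]. If the supports of $u$ and $v$ are at distance $d$, then $|\langle P_ku,v\rangle|\le Ce^{-ckd}\|u\|\|v\|$. This expresses the exponential decay of the inverse Gram matrix of the B-splines [8].

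**(F3)** For each $M$, there are signs $\epsilon_1,\dots,\epsilon_M$ (the Rudin–Shapiro signs) such that $|\sum_i\epsilon_iz^i|\le5\sqrt M$ for $|z|=1$ [14].

**(F4)** Let $A_i$ be independent positive semidefinite $d\times d$ matrices with $\|A_i\|\le R$ and $\lambda_{\min}(\sum EA_i)\ge\mu$. Then $\mathbb P(\lambda_{\min}(\sum A_i)\le\mu/2)\le de^{-\mu/(8R)}$ [17].

We also need an elementary computation. If $\bar\zeta$ is the mean of $n$ independent copies of a centered vector $\zeta$ with covariance $\Sigma$, expanding the square gives

$$E|\bar\zeta|^2=\frac{\operatorname{tr}\Sigma}n,\qquad \operatorname{Var}|\bar\zeta|^2\le\frac{E|\zeta|^4}{n^3}+\frac{2\operatorname{tr}\Sigma^2}{n^2}. \tag{2}$$

Our examples are built from *atoms*, that is, functions $x_j$ with $\|x_j\|\le1$, carrying weights $\pi_j>0$ with $\sum\pi_j\le1$. To generate $X$, draw the label $j$ with probability $\pi_j$ and an independent fair sign $\varsigma$, and put $X=\varsigma x_j$. With the remaining probability, put $X=0$. Such a predictor is centered and satisfies (H.3).

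The theorems will follow from four lemmas. In the first two, $K$ is an arbitrary large integer. We write $\mathsf A$ for the average over $k\in\{K+1,\dots,2K\}$ and put $\Delta=K^{-p-1/(2r+2)}$.

**Lemma 5.1.** *If $\alpha\in C^p$, there are $s_k\in S_{qk}$ such that*

$$\mathsf A\|s_k-\alpha\|_\Gamma\le C\Delta,\qquad \mathsf A\|s_k^{(m)}\|\le C(1+K^{m+1/2}\Delta).$$

*The constant depends only on $p$, $q$ and upper bounds for $\|\alpha\|_{C^p}$ and $\operatorname{tr}\Gamma$.*

**Lemma 5.2.** *Fix a closed interval $I\subset(0,1)$ of positive length. For each property below, there are a smooth function $f$ and atoms $x_j$, all supported in $I$, with $\pi_j\ge1/(2K)$ and $\sum\pi_j=1$, for which that property holds:*

(i) *$\|f\|_{C^p}\le1$, and $d_k(f,\Gamma)\ge c\Delta^2$ for all $k\le K$;*

(ii) *$\|f\|_{C^p}\le1$, and $d_k(f,\Gamma)\ge cK^{-2p}$ for one prescribed $k\le K$;*

(iii) *(for integer $p$) $\|f\|_{W^p}\le1$, and $d_k(f,\Gamma)\ge cK^{-2p}$ for all $k\le K$.*

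In the other two lemmas, $K$ and $\delta$ are given by (1). Put $\|u\|_\rho^2=\|u\|_\Gamma^2+\rho\|u^{(m)}\|^2$.

**Lemma 5.3.** *In the setting of Theorem 3.1, let $\mathcal K=\{n\}$ in case* (a) *and $\mathcal K=\{1,\dots,2K\}$ otherwise. Given $\varepsilon>0$, for every sufficiently large $t$ and all $n\ge n_0(t,\varepsilon)$, the following holds with probability at least $1-\varepsilon$. For all $k\in\mathcal K$, the criterion $\Lambda_{n,\rho}$ is strictly concave on $S_{qk}$, and*

$$\Lambda_{n,\rho}(\beta)\le\Lambda_{n,\rho}(\alpha)-t\delta^2\quad\text{whenever }\beta\in S_{qk},\ \|\beta-\alpha\|_\rho\ge t\delta .$$

**Lemma 5.4.** *Consider one of the cases of Theorem 3.2, with its exponent $\gamma$ and its smoothness norm $\|\cdot\|_*$. Fix $a,w\in(0,1)$ and a finite list of old atoms supported in $[a,1]$. There is $\kappa>0$ such that, for each large $n$, one can find a smooth $f$ with $\|f\|_*\le w$ and finitely many new atoms of total weight at most $w$, all supported in $(a/2,a)$, with the following property.*

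*Consider the models in which $\|\alpha\|\le1$, $\alpha=f$ on $(a/2,a)$, and the atoms are the old ones, the new ones, and others of total weight at most $n^{-2}$. Uniformly over these models, with probability tending to one, $R_n(k)\ge\kappa^2\delta^2$ for all $k$ in cases* (i) *and* (iii), *and for $k=k_n$ in case* (ii).

### 5.1. Proof of Lemma 5.1

*Reduction.* By solving a triangular system, we find a polynomial of degree at most $p'+1\le q$ whose derivatives of orders $0,\dots,p'$ have the same increments over $[0,1]$ as those of $\alpha$. It belongs to every $S_{qk}$. After subtracting it, we may assume that $\alpha$ is a periodic $C^p$ function. We allow complex values, since taking real parts increases none of the norms in the lemma.

Let $e_j(t)=e^{2\pi\mathrm ijt}$, let $\Pi$ be the projection onto the frequencies $|j|\le K$, and put $B=(\Gamma+K^{-1}\Pi)^{1/2}$. The Hilbert–Schmidt norm of $B$ is bounded by a constant. For $j\notin k\mathbb Z$, define

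$$\sigma_{jk}=\sum_{h\in\mathbb Z}\Big(\frac j{j+hk}\Big)^re_{j+hk}.$$

Its $r$th derivative is $(2\pi\mathrm ij)^re_j\sum_he_{hk}$, a measure carried by $k^{-1}\mathbb Z$. Hence $\sigma_{jk}\in S_{qk}$.

If $s$ is a linear combination of $1$ and the $\sigma_{jk}$, then $l^r\hat s(l)$ is $k$-periodic in $l$. Each residue class has a representative with $|l|\le k/2\le K$, and then $|l+hk|\ge(2|h|-1)|l|$ for $h\neq0$. Since $r-m\ge1$, it follows that

$$\|s^{(m)}\|\le C\|\Pi s^{(m)}\|\le C\|\alpha^{(m)}\|+CK^{m+1/2}\|B(s-\alpha)\| .$$

It is therefore enough to find such combinations $s_k$ with $\mathsf A\|B(s_k-\alpha)\|\le C\Delta$.

*Two inequalities.* For a Hilbert–Schmidt operator $T$ and a bounded function $g$,

$$\sum_j\|T(ge_j)\|^2\le\|T\|_{\rm HS}^2\|g\|_\infty^2 . \tag{3}$$

For a nonnegative sequence $(a_j)_{j\in\mathbb Z}$ and an integer $H\ge1$,

$$\mathsf A\sum_{0<|h|\le H}a_{hk}\le CK^{-1/2}H^{3/4}\|a\|_{\ell^2}. \tag{4}$$

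To prove (4) we count divisors, as in [12]. Let $\tau(j)$ be the number of representations $j=hk$ with $1\le h\le H$ and $K<k\le2K$. The equation $hk=h'k'$ forces $k$ to be a multiple of $h'/\gcd(h,h')$. Grouping the pairs by their greatest common divisor gives

$$\sum_j\tau(j)^2\le2K\sum_{h,h'\le H}\frac{\gcd(h,h')}{h'}\le2K\sum_{d\le H}\frac Hd\sum_{u\le H}\frac1u\le2KH(1+\log H)^2 .$$

The left side of (4) equals $K^{-1}\sum_{j>0}\tau(j)(a_j+a_{-j})$, so the Cauchy–Schwarz inequality proves (4).

*Decomposition of $\alpha$.* Take a smooth even $\phi:\mathbb R\to[0,1]$, equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$. The Fourier multiplier $V_N$ with symbol $\phi(j/N)$ is convolution with a rapidly decreasing kernel of integral one and vanishing higher moments. Hence $\|\alpha-V_N\alpha\|_\infty\le CN^{-p}$.

Let $M=K^{1/(2r+2)}$, so that $\Delta=K^{-p}/M$. Put

$$f_0=V_{K/4}\alpha,\qquad f_H=(V_{HK/2}-V_{HK/4})\alpha\quad(H=1,2,4,\dots;\ H\le M).$$

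The remainder $\alpha-f_0-\sum_{H\ge1}f_H$ has sup norm at most $C(MK)^{-p}\le C\Delta$, because $p\ge1$. The spectrum of $f_0$ lies in $|j|<K/2$, and that of $f_H$ lies in $HK/4<|j|<HK$. With $g_H=f_H^{(r)}$, Bernstein's inequality gives

$$\|f_H\|_\infty\le C(HK)^{-p},\qquad\|g_H\|_\infty\le C(HK)^{r-p},\qquad\|g_0\|_\infty\le CK^{r-p}.$$

The last bound follows by summing over the lower dyadic blocks, as $r>p$. Finally, let $J_x$ be the multiplier with symbol $(2\pi\mathrm il)^{-r}\mathbf 1_{|l|\ge x}$. Its norm is at most $x^{-r}$.

*The low frequencies.* Put $s_{0,k}=\hat f_0(0)+\sum_{j\ne0}\hat f_0(j)\sigma_{jk}$. Then

$$s_{0,k}-f_0=\sum_{h\ne0}J_{|h|K/2}(g_0e_{hk}).$$

For fixed $h$, the integers $hk$ are distinct. By (3) and the Cauchy–Schwarz inequality,

$$\mathsf A\|B(s_{0,k}-f_0)\|\le CK^{-1/2}K^{r-p}\sum_{h\ne0}(|h|K)^{-r}\le CK^{-p-1/2}\le C\Delta. \tag{5}$$

*The block $f_H$.* Set

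$$\theta=\frac{r+3/4}{r+1}<1,\qquad L=\frac{KH^\theta}{16M},\qquad \omega_k(l)=1-\sum_{v\in\mathbb Z}\phi\Big(\frac{l-vk}L\Big).$$

We have $H/16\le L\le K/16$. The function $\omega_k$ is $k$-periodic with values in $[0,1]$. It vanishes within distance $L$ of $k\mathbb Z$ and equals $1$ at distance at least $2L$. Let $\Omega_k$ be the corresponding multiplier, and put $s_{H,k}=\sum_{j\notin k\mathbb Z}\omega_k(j)\hat f_H(j)\sigma_{jk}$. Then

$$s_{H,k}-f_H=(\Omega_kf_H-f_H)+\sum_{h\ne0}\Omega_kJ_L(g_He_{hk}). \tag{6}$$

Fix $j$ in the spectrum of $f_H$. If $\omega_k(j)\ne1$, then $\big||j|-vk\big|<2L$ for some integer $v$, and necessarily $H/16<v<2H$. Each such $v$ allows at most $1+64L/H$ values of $k$, so there are at most $CL$ values in all. Consequently

$$\mathsf A\|B(\Omega_kf_H-f_H)\|\le\frac{CL}K\sum_j|\hat f_H(j)|\,\|Be_j\|\le\frac{CL}K\|f_H\|\le C\Delta H^{\theta-p}. \tag{7}$$

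To bound the sum in (6), we first remove the dependence of $\Omega_k$ on $k$. Write $\phi(x)=\int\tilde\phi(y)e^{2\pi\mathrm ixy}dy$ with $\tilde\phi$ integrable, and let $T_yu=u(\cdot+y)$. The multiplier with symbol $\phi((l-vk)/L)$ equals

$$\int\tilde\phi(y)e^{-2\pi\mathrm ivky/L}\,T_{y/L}\,dy .$$

For $v\ne0$, this symbol is supported in $|l|\ge L_v:=|v|K/2$. Put $L_0=L$. Then $\|B\Omega_kJ_L(g_He_j)\|\le a_j$, where

$$a_j=\|BJ_L(g_He_j)\|+\sum_{v\in\mathbb Z}\int|\tilde\phi(y)|\,\|BT_{y/L}J_{L_v}(g_He_j)\|\,dy$$

does not depend on $k$. By (3) and Minkowski's inequality, $\|a\|_{\ell^2}\le CL^{-r}\|g_H\|_\infty$.

If $G\ge2H$ and $|j|>GK$, the spectrum of $g_He_j$ lies in $|l|\ge GK/2$. Each $L_v$ may then be replaced by $\max(L_v,GK/2)$, which gives

$$\|a\mathbf 1_{|j|>GK}\|_{\ell^2}\le CG^{1-r}K^{-r}\|g_H\|_\infty .$$

Apply (4) to the range $0<|h|\le2H$ and to the ranges $G<|h|\le2G$, for $G=2H,4H,\dots$. Since $r\ge2$, we obtain

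$$\begin{aligned}\mathsf A\sum_{h\ne0}a_{hk}&\le CK^{-1/2}\|g_H\|_\infty\Big(H^{3/4}L^{-r}+K^{-r}\sum_GG^{7/4-r}\Big)\\&\le CK^{-1/2}H^{3/4}L^{-r}(HK)^{r-p}\le C\Delta H^{\theta-p}.\end{aligned} \tag{8}$$

The last step uses $K^{-1/2}M^r=M^{-1}$ and $r+\frac34-r\theta=\theta$.

Take $s_k=s_{0,k}+\sum_{H\ge1}s_{H,k}$. As $\theta<p$, the bounds (7) and (8) are summable over dyadic $H$. Together with (5), they prove the lemma. ∎

### 5.2. Proof of Lemma 5.2

Integration by parts shows that, for $F\in C_c^\infty(0,1)$,

$$F=0\text{ on }k^{-1}\mathbb Z\quad\Longrightarrow\quad F^{(r)}\perp S_{qk}. \tag{9}$$

Fix a nonzero real smooth function $\chi$ supported in $I$.

(i) Let $M=\lceil K^{1/(2r+2)}\rceil$, $L=\lceil K/M\rceil$ and $N_i=2K+iL$ for $1\le i\le M$. Put

$$u_j(t)=\big(\chi(t)\cos2\pi jt\big)^{(r)} .$$

The atoms are $cK^{-r}u_{N_i}$, for $1\le i\le M$, each with weight $1/(2M)$, and $cL^{-r}u_l$, for $0\le l<L$, each with weight $1/(2L)$. Their norms are at most $1$ for small $c$. With the signs of (F3), define

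$$f(t)=c_0K^{-p}M^{-1/2}\chi(t)\sum_{i=1}^M\epsilon_i\cos(2\pi N_it+r\pi/2).$$

The $N_i$ are in arithmetic progression, so the sum is bounded by $5\sqrt M$. Bernstein's inequality gives $\|f^{(v)}\|_\infty\le Cc_0K^{v-p}$ for $0\le v\le p'+1$. Thus $\|f\|_{C^p}\le1$ for a small constant $c_0$.

Let $k\le K$. Some multiple $N$ of $k$ lies in $(2K,3K]$, and there is an $i$ with $l=N_i-N\in[0,L)$. The cosines of frequencies $N_i$ and $l$ agree on $k^{-1}\mathbb Z$. By (9), $u_{N_i}-u_l\perp S_{qk}$.

Expand $u_{N_i}$ and $u_l$ by Leibniz's rule. The Fourier coefficients of the functions $\chi\chi^{(v)}$ decrease faster than any power. Every sum or nonzero difference of frequencies occurring in $\langle f,u_{N_i}-u_l\rangle$ has modulus at least $L\ge K^{1/2}$. Hence

$$\langle f,u_{N_i}-u_l\rangle=c_0K^{-p}M^{-1/2}\Big\{\tfrac12\epsilon_i(2\pi N_i)^r\|\chi\|^2+O(K^{r-1})\Big\}.$$

For every $s\in S_{qk}$, the choice of the weights now gives

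$$cK^{r-p}M^{-1/2}\le|\langle f-s,u_{N_i}-u_l\rangle|\le C\big(K^rM^{1/2}+L^{r+1/2}\big)\|f-s\|_\Gamma .$$

Since $L^{r+1/2}\asymp K^rM^{1/2}$, we conclude that $\|f-s\|_\Gamma\ge cK^{-p}/M\ge c\Delta$.

(ii) Take a multiple $N\in(2K,3K]$ of $k$. Use the single atom $x=cK^{-r}(\chi(t)\sin2\pi Nt)^{(r)}$, and let $f=c_0K^{-p}x$. Then $\|x\|\asymp1$, $\|f\|_{C^p}\le1$ for small $c_0$, and $x\perp S_{qk}$ by (9). Hence $\langle f-s,x\rangle\ge cK^{-p}$ for all $s\in S_{qk}$.

(iii) Fix a rational $a/b$ in the interior of $I$. The interval $(a/b,\ a/b+1/(bK))$ contains no fraction with denominator at most $K$. Let $x$ be the $r$th derivative of a fixed bump rescaled to this interval, normalized by $\|x\|=1$. Then $x\perp S_{qk}$ for all $k\le K$, and $\|x\|_{W^p}\le CK^p$. The single atom $x$ and $f=c_0K^{-p}x$ have the required property. ∎

### 5.3. Proof of Lemma 5.3

We localize by concavity, as in [5,16]. By (H.2), the norms $\|\cdot\|$ and $\|\cdot\|_\Gamma$ are equivalent on polynomials of degree less than $m$. Taylor's formula therefore gives

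$$|\langle u,X\rangle|\le C\|u\|\le C(\|u\|_\Gamma+\|u^{(m)}\|). \tag{10}$$

Equip $U_k=S_{qk}+\mathbb R\alpha$ with the norm $\|\cdot\|_\rho$, and let $Z_k\in U_k$ represent the functional $u\mapsto\langle u,X\rangle$. For $k\in\mathcal K$,

$$\|Z_k\|_\rho^2\le C/\rho\le Cn/K,\qquad E(Z_k\otimes Z_k)\le\mathrm{Id},\qquad E\|Z_k\|_\rho^2\le CK. \tag{11}$$

The first two bounds follow from (10) and the definition of the norm. For $k\le2K$, the third follows from $\dim U_k\le CK$.

In case (a), consider the $u\in U_k$ that are orthogonal to the polynomials of degree less than $m$ on each of $K$ equal subintervals. They form a subspace of codimension at most $mK$. On it, Poincaré's inequality gives $\|u\|\le CK^{-m}\|u^{(m)}\|\le CK^{1/2}\|u\|_\rho$. The component of $Z_k$ in this subspace thus has squared norm at most $CK$, and the orthogonal component has mean square at most $mK$. This proves (11).

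Let $\xi_k=n^{-1}\sum_i\ell'(\langle\alpha,X_i\rangle,Y_i)Z_{k,i}$. By (2) and (11), $\|\xi_k\|_\rho^2$ has mean at most $CK/n$ and variance at most $CK/n^2$. Chebyshev's inequality and a union bound over at most $2K$ values of $k$ give

$$\Xi:=\max_{k\in\mathcal K}\|\xi_k\|_\rho/\delta=O_P(1). \tag{12}$$

Let $A$ bound $|\langle\alpha,X\rangle|$, and put $W(y)=\min\{1,\min_{|\eta|\le A+1}(-\ell''(\eta,y))\}$. The mean of $W(Y)$ is a positive continuous function of the parameter $\eta$, so $E(W(Y)\mid X)\ge c$. Integrating $\ell''$ twice gives, for $|\eta|\le A$, $y\in S$ and all $v$,

$$\ell(\eta+v,y)-\ell(\eta,y)-v\ell'(\eta,y)\le-\frac{W(y)v^2}{2(1+|v|)}. \tag{13}$$

Apply (F4) on $U_k$ to the quadratic forms $n^{-1}\{W(Y_i)\langle u,X_i\rangle^2+\rho\|u^{(m)}\|^2\}$, for which $R\le C/K$ and $\mu\ge c$. With probability tending to one,

$$\frac1n\sum_iW(Y_i)\langle u,X_i\rangle^2+\rho\|u^{(m)}\|^2\ge c\|u\|_\rho^2\qquad(k\in\mathcal K,\ u\in U_k). \tag{14}$$

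Together with (H.1), this implies strict concavity.

Now let $t\ge1$, and let $n$ be so large that $t\delta\le1$. Take $u\in U_k$ with $\|u\|_\rho=t\delta$, and write $z=\|u^{(m)}\|\le t$. By (10), $|\langle u,X_i\rangle|\le C(1+z)$. Use (13), and then (14) with half of the term $\rho z^2/2$. This yields

$$\frac{\Lambda_{n,\rho}(\alpha+u)-\Lambda_{n,\rho}(\alpha)}{\delta^2}\le t(\Xi+\|\alpha^{(m)}\|)-\frac{ct^2}{1+z}-\frac{z^2}4\le t(\Xi+C)-ct^{4/3}.$$

For the last inequality, distinguish $z\le t^{2/3}$ from $z>t^{2/3}$. By (12), for large $t$ the right side is at most $-t$ with probability at least $1-\varepsilon/2$. Concavity along rays from $\alpha$ extends the bound to $\|u\|_\rho\ge t\delta$. ∎

### 5.4. Proof of Lemma 5.4

Constants may depend on $a$, $w$ and the old atoms. They do not depend on $n$, $k$, $\rho$, $\kappa$ or the rest of the model. In all three cases, $\gamma\ge2$ and $\gamma\ge2m+1$.

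*Construction.* Choose three disjoint closed intervals $I_1,I_2,I_3$ in $(a/2,a)$, ordered from left to right. Each receives atoms of total weight $w/3$.

On $I_1$, fix a nonzero smooth bump $\chi$. Put $z_0=c\delta\chi$ and use the atom $x_0=(-1)^mz_0^{(m)}$. On this interval let $f=c'x_0/\delta$, a fixed function with $\|\cdot\|_*$-norm at most $w/2$.

Divide $I_2$ into $D=\lfloor\lambda K\rfloor$ equal parts. In the $j$th part, place a rescaled copy $\psi_j$ of a fixed bump, with $\|\psi_j\|=1$. For $1\le j\le D$, put $z_j=cD^{-m}\psi_j$ and use the atoms $x_j=(-1)^mz_j^{(m)}$ with equal weights. Let $f=0$ on $I_2$. Every $v$ in the span of the $\psi_j$ satisfies $\|v'\|\le CD\|v\|$. By (F2), we can fix $\lambda>0$ so small that

$$\langle P_kv,v\rangle\ge\tfrac34\|v\|^2\quad\text{for all such }v\text{ and all }k>K. \tag{15}$$

On $I_3$, use the corresponding case of Lemma 5.2, multiplying its weights by $w/3$ and its function by $w/2$. In case (ii), the prescribed value is $k_n$, and this group is omitted if $k_n>K$. Elsewhere let $f=0$.

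*An event of high probability.* Let $\mathcal J$ index the old and new atoms. Then $|\mathcal J|\le CK$ and $\pi_j\ge c/K$ on $\mathcal J$. Write $\eta_j=\langle\alpha,x_j\rangle$. We have $|\eta_j|\le1$, $\eta_0\asymp\delta$ and $\eta_1=\dots=\eta_D=0$.

With $j_i$ and $\varsigma_i$ the label and sign of $X_i$, define

$$\Psi_j(\eta)=\frac1{n\pi_j}\sum_{i:\,j_i=j}\varsigma_i\ell'(\varsigma_i\eta,Y_i).$$

With probability tending to one, uniformly over the models considered:

(E1) no atom outside $\mathcal J$ is drawn;

(E2) $|\Psi_j|+|\Psi_j'|\le C$ on $[-2,2]$, for all $j\in\mathcal J$;

(E3) $|\Psi_0(\eta_0)|\le\delta$;

(E4) $\sum_{j=1}^D\Psi_j(0)^2\ge cK\delta^2$.

Indeed, (E1) fails with probability at most $1/n$. The variable $(n\pi_j)^{-1}\sum_{j_i=j}(1+|Y_i|)$ has bounded mean and variance at most $CK/n$, so (E2) fails with probability at most $CK^2/n\to0$. The variable $\Psi_0(\eta_0)$ is centered with variance at most $C/n=o(\delta^2)$, which gives (E3).

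Finally, $(\Psi_j(0))_{1\le j\le D}$ is a mean of $n$ independent copies of a centered vector $\zeta$. The covariance of $\zeta$ is a multiple of the identity of order $K$, and $E|\zeta|^4\le CK^4$. By (2), the sum in (E4) has mean of order $K^2/n\asymp K\delta^2$, and its variance is negligible with respect to the squared mean.

Work on these events. Suppose that, for an admissible $k$ and some $\rho\ge0$, a maximizer $\beta\in S_{qk}$ satisfies $\|\beta-\alpha\|_\Gamma<\kappa\delta$. We derive a contradiction for small $\kappa$.

Put $\hat\eta_j=\langle\beta,x_j\rangle$ and $\hat\Psi_j=\Psi_j(\hat\eta_j)$. Then

$$\sum_{j\in\mathcal J}\pi_j(\hat\eta_j-\eta_j)^2\le\kappa^2\delta^2. \tag{16}$$

As $K\delta^2\to0$, we have $|\hat\eta_j|\le2$, and hence $|\hat\Psi_j|\le C$, for all $j\in\mathcal J$.

*The number of knots must be large.* If $k\le K$, the atoms in $I_3$ give $\|\beta-\alpha\|_\Gamma\ge c\delta$, since $\gamma$ is at least the exponent in the relevant case of Lemma 5.2. For small $\kappa$, we therefore have $k>K$.

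*The penalty must be small.* By (E1), the likelihood equations are

$$\rho\langle\beta^{(m)},u^{(m)}\rangle=\sum_{j\in\mathcal J}\pi_j\hat\Psi_j\langle u,x_j\rangle,\qquad u\in S_{qk}.$$

For every $j\in\mathcal J$, let $z_j$ be $(-1)^m$ times the $m$-fold primitive of $x_j$ starting at $0$. This agrees with the notation for $0\le j\le D$. All the $z_j$ have norm at most $1$, and those with $j\notin\{0,\dots,D\}$ vanish to the left of $I_3$.

Each element of $S_{q-m,k}$ equals $u^{(m)}$ for some $u\in S_{qk}$ whose derivatives of orders less than $m$ vanish at $1$. For such $u$, we have $\langle u,x_j\rangle=\langle u^{(m)},z_j\rangle$. Hence $\rho\beta^{(m)}=\sum_j\pi_j\hat\Psi_jP_kz_j$. Since $z_0,\dots,z_D$ are smooth and compactly supported in $(0,1)$, it follows that

$$\rho\hat\eta_i=\sum_{j\in\mathcal J}\pi_j\hat\Psi_j\langle P_kz_j,z_i\rangle,\qquad0\le i\le D. \tag{17}$$

By (F2), the atoms outside the group containing $x_i$ contribute $O(e^{-cK})$ to this sum.

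Take $i=0$. By (16), $\hat\eta_0\ge c\delta$ for small $\kappa$. By (16), (E2) and (E3), $|\hat\Psi_0|\le C\delta$. Since $\|z_0\|\le C\delta$, equation (17) gives $c\rho\delta\le C\delta^3+Ce^{-cK}$. Thus

$$\rho\le C\delta^2\le CK^{-2m-1}. \tag{18}$$

*The estimator then fits the noise.* Let $\hat{\boldsymbol\eta}$, $\hat{\boldsymbol\Psi}$ and $\boldsymbol\Psi(0)$ be the vectors with coordinates indexed by $1,\dots,D$, and let $|\cdot|$ be the Euclidean norm. By (15), the symmetric matrix $(\pi_j\langle P_kz_j,z_i\rangle)_{1\le i,j\le D}$ has smallest eigenvalue at least $cK^{-2m-1}$. From (17) and (18),

$$|\hat{\boldsymbol\Psi}|\le C|\hat{\boldsymbol\eta}|+Ce^{-cK}.$$

Using (E2) and then (16), we obtain

$$|\boldsymbol\Psi(0)|\le|\hat{\boldsymbol\Psi}|+C|\hat{\boldsymbol\eta}|\le C\kappa\sqrt K\,\delta+Ce^{-cK}.$$

For a small fixed $\kappa$ and large $n$, this contradicts (E4). ∎

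### 5.5. Proofs of the theorems

**Proof of Theorem 3.1.** Let $s$ be a nonrandom function with $\|s-\alpha\|_\rho\le A\delta$. By (10), $\langle s,X\rangle$ is bounded by a constant depending on $A$. On bounded sets of $\eta$, we have $|\ell''(\eta,y)|\le C(1+|y|)$. Taylor's formula gives

$$E|\Lambda_{n,\rho}(s)-\Lambda_{n,\rho}(\alpha)|\le C_A(\delta n^{-1/2}+\delta^2)\le C_A\delta^2 .$$

Thus $\Lambda_{n,\rho}(s)>\Lambda_{n,\rho}(\alpha)-t\delta^2$ with probability at least $1-C_A/t$.

Suppose that this event and that of Lemma 5.3 both hold. For every $k\in\mathcal K$ with $\sup_{S_{qk}}\Lambda_{n,\rho}\ge\Lambda_{n,\rho}(s)$, the supremum is attained in the compact set $\{\beta\in S_{qk}:\|\beta-\alpha\|_\rho\le t\delta\}$, at a unique point. It only remains to supply $s$.

In cases (a) and (b), (F1) provides a suitable $s\in S_{qk}$, also when $\alpha\in W^p$.

In case (c), we have $\Delta=\delta$ and $K^{m+1/2}\Delta\le1$, so Lemma 5.1 gives $\mathsf A\|s_k-\alpha\|_\rho\le C\delta$. For a uniformly drawn $k$, the bound $\|s_k-\alpha\|_\rho\le A\delta$ holds with probability at least $1-C/A$, and we argue conditionally on $k$. For the maximizing $k$, we take for $s$ whichever of the splines of Lemma 5.1 is closest to $\alpha$ in $\|\cdot\|_\rho$. Choosing first $A$ and then $t$ large proves the theorem. ∎

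**Proof of Theorem 3.2.** We superpose examples at widely separated sample sizes, a classical way of obtaining lower bounds for a single model (see [1] for results of this kind).

Let $a_i=2^{-i}$, and let $t_1,t_2,\dots$ enumerate the dyadic rationals of $(0,1)$ by increasing denominator, so that $t_i\ge a_i$. Start with no atoms and $n_0=1$.

At stage $i$, put $w_i=4^{-i}n_{i-1}^{-2}$ and add the atom $\mathbf 1_{[t_i,1]}$ with weight $w_i$. All atoms present are supported in $[a_i,1]$. Apply Lemma 5.4 with $a=a_i$ and $w=w_i$, obtaining $\kappa_i$. Choose $n_i>n_{i-1}$ so large that, at $n=n_i$, the probability in the lemma is at least $1-1/i$ and

$$\kappa_i^2\delta^2\ge\varepsilon_nn^{-\gamma/(\gamma+1)} .$$

Add the corresponding new atoms, and call the corresponding function $f_i$.

The total weight of all atoms is at most $2\sum w_i<1$, so they define a predictor satisfying (H.3). If $\|u\|_\Gamma=0$, then $\int_{t_i}^1u=0$ for all $i$, and so $u=0$. Thus (H.2) holds.

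The function $\alpha=\sum f_i$ satisfies $\|\alpha\|\le\|\alpha\|_*\le1$ and equals $f_i$ on $(a_i/2,a_i)$. The atoms added after stage $i$ have total weight at most $n_i^{-2}$. Lemma 5.4 therefore applies to this one model at every sample size $n_i$, which proves each of the three statements. ∎

**Proof of Theorem 3.3.** The first relation follows from Lemma 5.2(ii) and from (F1), whose constant is uniform on the unit ball of $C^p$. The second follows from Lemma 5.2(i) and from Lemma 5.1 applied with $\lfloor K/2\rfloor$ in place of $K$. ∎
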